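# Denoising as an Oracle: Two Sharp Thresholds for Global Optimization over Data Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion denoiser can stand in for projection onto the data, and gradient-guided diffusion is known to approach stationary points on a data manifold. We ask how many denoiser calls are needed to find a *global* minimizer. Consider a $\mu$-strongly convex objective $f$ with minimizer $x^\star$ on a $d$-dimensional manifold of reach $\tau$ in $\mathbb R^n$. The answer has three phases, governed by the load $\|\nabla f(x^\star)\|/(\mu\tau)$. Below load $1$, a single guided DDIM trajectory converges geometrically to $x^\star$ from every seed, at a dimension-free rate. Between $1$ and $\sqrt2$, the optimal number of calls is exponential in $d$ and bounded independently of $n$. Above $\sqrt2$, it is exponential in $n$, even for a closed curve. The lower bounds use explicit quadratic objectives. They apply to every randomized algorithm, with access to all noise levels and to exact nearest points.

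## 1 Introduction

A pretrained diffusion model describes a feasible set implicitly, as the support of its data. Zhang et al. [1] use this description for constrained optimization. Their Denoising-Corrected Gradient (DCG) guidance places a gradient step inside the denoiser of a DDIM sampler. For strongly convex objectives on subspaces and convex sets, they prove convergence to the global minimizer.

On a curved manifold the guarantee is local. The trajectory must enter a thin tube around the data, and the conclusion is stationarity. The method of Kharitenko et al. [2] has the same two restrictions. Yet a strongly convex function can have many local minima on a manifold. These analyses do not say whether a better choice of guidance, or any other use of the denoiser, would find the best one.

We therefore ask: *How many denoiser calls does it take to minimize a strongly convex objective globally over a data manifold, and when is one guided trajectory enough?*

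The answer depends on the ratio of two radii. The sublevel set $\{f\le f(x^\star)\}$ lies in a ball of radius $\|\nabla f(x^\star)\|/\mu$ tangent to the manifold at $x^\star$. The manifold avoids every open tangent ball of radius $\tau$. We call the ratio of these radii the *load*.

**Contributions.** First, we show that the number of calls needed for accuracy $\delta$ undergoes two transitions, at loads exactly $1$ and $\sqrt2$ (Theorem 1 and Table 1). Their locations do not depend on the condition number $\kappa>1$ of the objective.

Second, we show that DCG covers the whole first phase once its guidance scale is raised to $1/\mu$. The result holds for arbitrary compact supports under a condition at $x^\star$ alone. In that class, no deterministic algorithm improves its asymptotic rate by more than a factor of four.

Third, we give an algorithm for the second phase. It repeatedly steps away from the denoised point, and so reaches the right part of the manifold in a dimension-free number of calls.

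**Table 1.** Guarantees on manifolds. The last column counts denoiser calls, with the load and $\kappa$ fixed.

| Source | Condition | Guarantee | Calls |
|---|---|---|---|
| [1], [2] | start in a tube | stationarity | $O(\delta^{-2})$ |
| [7], [9] (projected gradient) | start in a region where $\Vert\nabla f\Vert<\mu\tau$ | global optimum | $O(\log(1/\delta))$ projections |
| This paper | load $<1$, any seed | global optimum | $O(\log(1/\delta))$ |
| This paper | $1<$ load $<\sqrt2$ | global optimum | $\delta^{-\Theta(d)}$ |
| This paper | load $>\sqrt2$ | global optimum | $e^{\Theta(n)}\delta^{-\Theta(d)}$ |

**Limitations.** We do not determine the complexity at the two critical loads themselves. The upper bounds in the second and third phases use the zero-noise denoiser. Positive noise and denoiser error are treated for DCG and in all lower bounds. The hard instances have smooth positive densities, but these are far from uniform.

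## 2 Preliminaries

**Problem and Stein denoiser.** Let $P$ be a probability law with compact support $\mathcal X\subset\mathbb R^n$. We study $\min_{x\in\mathcal X}f(x)$ under a standing assumption.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $\kappa:=L/\mu>1$.

For $\sigma>0$, the posterior and the Stein denoiser are
$$
\nu_{z,\sigma}(dq)\propto e^{-\|z-q\|^2/2\sigma^2}P(dq),\qquad \widehat\pi_\sigma(z)=\int q\,\nu_{z,\sigma}(dq).
$$
For $\sigma=0$, $\widehat\pi_0(z)$ is any nearest point of $\mathcal X$ to $z$, and $\nu_{z,0}$ is the point mass there.

**DCG guidance.** Indexed forward in time, the update of [1] is
$$
z_k=x_k-\eta\nabla f(x_k),\qquad x_{k+1}=(1-\epsilon)x_k+\epsilon\,\widehat\pi_{\sigma_k}(z_k),\qquad \sigma_k=(1-\epsilon)^k\sigma_0, \tag{1}
$$
with $\eta>0$ and $0<\epsilon<1$.

**Reach.** Manifolds are compact, embedded, of class $C^2$, and without boundary. A manifold $\mathcal M$ has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point. By Federer [11, Theorem 4.18], this is equivalent to
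$$
\operatorname{dist}(q-p,T_p\mathcal M)\le\|q-p\|^2/(2\tau)\qquad\text{for all }p,q\in\mathcal M. \tag{2}
$$
Let $\Pi_p$ be the orthogonal projector onto $T_p\mathcal M$. Boissonnat, Lieutier and Wintraecken [12] prove two further facts for $p,q\in\mathcal M$ with $\|p-q\|<2\tau$. Their geodesic distance is at most $2\tau\arcsin(\|p-q\|/2\tau)$, and the angle between their tangent spaces is at most $2\arcsin(\|p-q\|/2\tau)$. For such pairs, therefore,
$$
d_{\mathcal M}(p,q)\le\pi\tau,\qquad \|\Pi_p-\Pi_q\|\le\|p-q\|/\tau. \tag{3}
$$

**Oracle model.** An algorithm knows $f$ completely and has unlimited computation. It learns about $P$ only through adaptive calls $(z,\sigma)$.

- A call with $\sigma=0$ returns an exact nearest point.
- A call with $\sigma>0$ returns some vector within distance $\zeta$ of $\widehat\pi_\sigma(z)$.

The tolerance $\zeta>0$ may be arbitrarily small. It only prevents an algorithm from reading the instance off infinitely many digits of one answer. An algorithm must succeed for every admissible choice of answers.

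## 3 Denoiser Complexity of Global Optimization

An instance has *load at most $\gamma$* if $P$ has a positive $C^2$ density on a connected $d$-manifold $\mathcal M\subset\mathbb R^n$ of reach at least $\tau$, and some global minimizer $x^\star$ of $f$ on $\mathcal M$ satisfies
$$
\|\nabla f(x^\star)\|\le\gamma\mu\tau .
$$
A point is a *$\delta$-solution* if it lies within $\delta\tau$ of some $p\in\mathcal M$ with $f(p)\le f(x^\star)+\delta\mu\tau^2$.

Let $\mathsf N$ be the least number of calls with which a randomized algorithm, given $\mu,L,\tau,\gamma,d$, finds a $\delta$-solution with probability at least $2/3$ on every such instance. All our bounds are uniform in $\zeta$, so $\mu$ and $\tau$ may be rescaled freely.

**Theorem 1 (Three phases).** *Fix $\kappa>1$ and $\gamma>0$. There are $c,C,\delta_0>0$, depending only on $\kappa$ and $\gamma$, such that the following hold for all $2\le d<n$, $\delta\le\delta_0$ and $\zeta>0$.*

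1. *If $\gamma<1$, then $\mathsf N\le C\log(1/\delta)$, and DCG attains this bound.*
2. *If $1<\gamma<\sqrt2$, then $c\,d\log(1/\delta)\le\log\mathsf N\le C\,d\log(1/\delta)$.*
3. *If $\gamma>\sqrt2$, then $c\,(n+d\log(1/\delta))\le\log\mathsf N\le C\,(n+d\log(1/\delta))$.*

The next three sections treat the phases in turn. The upper bounds start from the unconstrained minimizer $x^\circ$ of $f$. By strong convexity,
$$
\|x^\circ-x^\star\|\le\gamma\tau. \tag{4}
$$

## 4 Convergence Analysis: Load Below 1

This phase needs no manifold structure. The proofs are in Appendix B.

**Assumption 2.** There are $x^\star\in\mathcal X$ and $0\le\lambda<\mu$ such that
$$
\langle\nabla f(x^\star),q-x^\star\rangle\ge-\tfrac\lambda2\|q-x^\star\|^2\qquad\text{for all }q\in\mathcal X .
$$

This makes $x^\star$ the unique global minimizer, but it permits other local minima. At a minimizer on a manifold, $\nabla f(x^\star)$ is a normal vector. So by (2), load at most $\gamma<1$ gives Assumption 2 with $\lambda=\gamma\mu$. We write $Q:=(L-\lambda)/(\mu-\lambda)$.

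Outside a tube, the denoiser can be far from every data point. We therefore do not compare it with a projection. We use only that the posterior is, on average, almost as close to the input as $x^\star$ is.

**Lemma 1 (Posterior energy).** *If $\|z-x^\star\|\le R$, then*
$$
\tfrac12\int\|z-q\|^2\,\nu_{z,\sigma}(dq)\le\tfrac12\|z-x^\star\|^2+E(\sigma),
$$
*where*
$$
E(\sigma):=\inf_{0<r\le R}\Big\{\tfrac32Rr+\sigma^2\log\frac1{P(B(x^\star,r))}\Big\}.
$$
*Moreover, $E(0)=0$ and $E(\sigma)\to0$ as $\sigma\to0$.*

Our Lyapunov function is
$$
V(x):=f(x)-f(x^\star)-\langle\nabla f(x^\star),x-x^\star\rangle-\tfrac\lambda2\|x-x^\star\|^2 .
$$
It is $(\mu-\lambda)$-strongly convex and $(L-\lambda)$-smooth, with minimum $0$ at $x^\star$. The iterates of (1) stay in the convex hull of $\mathcal X\cup\{x_0\}$, so we may fix $R>0$ with $\|z_k-x^\star\|\le R$ for all $k$.

**Lemma 2 (One-step contraction).** *Let Assumption 2 hold, and suppose that*
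$$
\lambda<\eta^{-1}<2\mu-\lambda,\qquad \epsilon\le\frac{\eta^{-1}-\lambda}{L-\lambda}. \tag{5}
$$
*Put $a:=1-(\eta^{-1}-\mu)_+/(\mu-\lambda)\in(0,1]$. Then*
$$
V(x_{k+1})\le(1-a\epsilon)V(x_k)+\epsilon\eta^{-1}E(\sigma_k).
$$

**Theorem 2 (Global optimality of DCG).** *Under Assumption 2 and (5), $x_k\to x^\star$ for every seed $x_0$ and every $\sigma_0\ge0$. If $P(B(x^\star,r))\ge m_\star(r/R)^d$ for $0<r\le R$, then*
$$
V(x_k)\le(1-a\epsilon)^k\left[V(x_0)+\frac{\frac32R^2+\sigma_0^2\big(2d+\log(1/m_\star)\big)}{\eta(1-\epsilon)}\right].
$$
*If each denoiser value is perturbed by at most $\zeta$, then $\limsup_k\|x_k-x^\star\|\le2\sqrt Q\,\zeta/a$.*

The mass condition holds, for some $m_\star>0$, for any positive continuous density on a $d$-manifold. The choice $\eta=1/\mu$, $\epsilon=1/Q$ satisfies (5) with $a=1$. At zero noise, Lemma 2 then gives
$$
\|x_k-x^\star\|^2\le Q(1-1/Q)^k\|x_0-x^\star\|^2. \tag{6}
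$$

Neither end of the interval for $\eta^{-1}$ in (5) can be moved (Appendix B.3). The rate is also close to the best possible.

**Theorem 3 (No acceleration).** *Let $0\le\lambda<\mu<L$, $\zeta>0$ and $n=6N+6$. There is a quadratic $f$ satisfying Assumption 1 with the following property. For every deterministic algorithm making $N$ calls, there are a law on the unit sphere satisfying Assumption 2 and admissible answers for which the output $\widehat x$ obeys*
$$
\|\widehat x-x^\star\|\ge\Big(\frac{Q-1}{Q+1}\Big)^N .
$$

Since $(Q-1)/(Q+1)\ge(1-1/Q)^2$, the bound (6) needs asymptotically at most four times the optimal number of calls in this class.

**Comparison with prior convergence theory.** The inequality $\|\nabla f\|<\mu\tau$ is a known sufficient condition for projected gradient. Balashov [7] imposes it on the feasible sublevel set of the starting point; see also [8]. Barber and Ha [9] impose it on a ball around $x^\star$ that contains the start. Theorem 2 needs it only at $x^\star$. The manifold theorem of [1] takes $\eta\le1/(50L)$, which is outside (5). The much longer step $1/\mu$ is stable because DDIM averages the denoised point with the current iterate.

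## 5 Complexity Analysis: Load Between 1 and $\sqrt2$

Normalize $\mu=\tau=1$. The proofs are in Appendices C and D.

Call $p\in\mathcal M$ an *anchor* if $\|p-x^\star\|<2$. By (3), an anchor is joined to $x^\star$ by a path in $\mathcal M$ of length at most $\pi$. To find one, we reverse the sign of the denoising step.

**Lemma 3 (Finding an anchor).** *Let $\gamma<\sqrt2$, $\xi:=1-\gamma^2/2$ and $J:=\lceil\xi^{-2}\rceil$. Set $c_0=x^\circ$ and*
$$
p_j=\widehat\pi_0(c_j),\qquad c_{j+1}=c_j+\xi(c_j-p_j).
$$
*Then one of $p_0,\dots,p_{J-1}$ is an anchor.*

From an anchor, the search takes place along the manifold.

**Lemma 4 (Local covering).** *Let $p\in\mathcal M$ and $s\in(0,1]$ be given. With at most $d+(5/s)^d$ calls, one can list at most $(5/s)^d$ points of $\mathcal M$ so that every $x\in\mathcal M$ with $\|x-p\|\le1/5$ is within $s$ of a listed point. The failure probability can be made arbitrarily small.*

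**Theorem 4 (Upper bounds).** *There is $C=C(\kappa,\gamma)$ such that, for $1\le d<n$ and $\delta\le1/2$,*
$$
\mathsf N\le(1+4\gamma)^n(C/\delta)^{d/2}.
$$
*If $\gamma<\sqrt2$, the factor $(1+4\gamma)^n$ can be replaced by $\lceil4/(2-\gamma^2)^2\rceil$.*

A search of this kind is unavoidable as soon as the load exceeds $1$.

**Theorem 5 (Lower bound in the intrinsic dimension).** *For $\gamma>1$ there are $c,\delta_0>0$, depending only on $\kappa$ and $\gamma$, such that $\mathsf N\ge(c/\delta)^{(d-1)/4}$ whenever $2\le d<n$ and $\delta\le\delta_0$.*

The hard manifold is a slightly flattened sphere with a shallow dent on its equator. Calls near the axis see only the poles, and any other call tests only one equatorial direction.

**Comparison with prior complexity theory.** Exponential bounds for smooth global optimization are classical [15]. There the objective is unknown and nonconvex. In Theorem 5 it is a known quadratic with condition number as close to $1$ as desired, so all the difficulty lies in the data.

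## 6 Complexity Analysis: Load Above $\sqrt2$

Beyond $\sqrt2$, low intrinsic dimension no longer prevents exponential cost. The proof is in Appendix D.

**Theorem 6 (Lower bound in the ambient dimension).** *For $\gamma>\sqrt2$ there are $c,C,\delta_0>0$, depending only on $\kappa$ and $\gamma$, such that $\mathsf N\ge e^{c(n-d)}$ whenever $d\ge1$, $n-d\ge C$ and $\delta\le\delta_0$. In particular, this holds for connected closed curves.*

The constant comes from three points. Put the minimizer at an unknown unit vector orthogonal to a known axis. Put two decoys on the axis, on either side of the origin and just inside the unit sphere. The decoys are nearer to every call close to the axis. The three points are at mutual distance at least about $\sqrt2$, which permits reach close to $1/\sqrt2$. The proof adds an outer shell to block distant calls, and then threads everything onto one curve.

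**Comparison with prior packing theory.** The same constant governs Rankin's bound [13]. A ball of radius $\gamma<\sqrt2$ contains a dimension-free number of $2$-separated points, while a larger ball contains exponentially many. It also appears in the hardness of bounded-distance decoding on lattices [14]. A packing bound does not say whether an oracle can find these points or hide them. Lemma 3 and Theorem 6 settle both directions.

## 7 Conclusion

The worst-case cost of global optimization with a denoiser is dimension-free below load $1$, exponential in the intrinsic dimension between $1$ and $\sqrt2$, and exponential in the ambient dimension above $\sqrt2$. DCG with guidance scale $1/\mu$ succeeds throughout the first phase. Additional trajectories, other noise schedules and exact projections cannot move the boundary of that phase.

## Appendix A. Related Works

**Optimization with denoisers.** Guo et al. [4] analyze guidance with linear scores. Leong and Traonmilin [3] prove exact recovery in noiseless linear inverse problems under a restricted isometry condition, including for unions of subspaces. Hurault [5] analyzes annealed plug-and-play iterations as descent on a moving nonconvex objective. Zhou, Zhang and Wright [6] obtain stationary points of a penalized multiscale log-density. We know of no earlier lower bound on denoiser calls in terms of the load.

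**Origins of the techniques.** Global optimality conditions that balance strong convexity against the curvature of the feasible set go back to Vial [10]. Assumption 2 is a one-point form of the first-order condition in [9].

At $\eta=1/\mu$ and zero noise, the denoiser in (1) minimizes $\langle\nabla g(x_k),q\rangle+\frac\mu2\|q\|^2$ over $\mathcal X$, where $g=f-\frac\mu2\|\cdot\|^2$ is convex. DCG is then a generalized conditional-gradient method in the sense of [17], for a convexified problem. This view suggested Lemma 2.

Lemma 3 shrinks an enclosing ball, as geometric descent does [18]. Hidden bumps and resisting oracles are standard devices [15]. Failure of acceleration under one-point assumptions was shown for unconstrained gradient methods in [16].

## Appendix B. Convergence Analysis for Load Below 1

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The case $\sigma=0$ is immediate. For $\sigma>0$, let $Z=\int e^{-\|z-q\|^2/2\sigma^2}P(dq)$. Nonnegativity of the relative entropy of $\nu_{z,\sigma}$ with respect to $P$ gives
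$$
\tfrac12\int\|z-q\|^2\,\nu_{z,\sigma}(dq)\le-\sigma^2\log Z .
$$
Now use $Z\ge P(B(x^\star,r))\,e^{-(\|z-x^\star\|+r)^2/2\sigma^2}$ and $r\le R$. Every ball around $x^\star$ has positive mass, so $E(\sigma)\to0$. ∎

*Proof of Lemma 2.* Write
$$
\ell=\eta^{-1},\qquad e=x_k-x^\star,\qquad v=\widehat\pi_{\sigma_k}(z_k)-x^\star,\qquad S=\int\|q-x^\star\|^2\,\nu_{z_k,\sigma_k}(dq)\ge\|v\|^2 .
$$
Expand the square in Lemma 1, using $z_k-x^\star=e-\eta\nabla f(x_k)$. This gives
$$
\langle\nabla f(x_k),v\rangle\le\ell\langle e,v\rangle-\tfrac\ell2S+\ell E(\sigma_k).
$$
Averaging Assumption 2 over the posterior gives $-\langle\nabla f(x^\star),v\rangle\le\frac\lambda2S$. Since $\nabla V(x_k)=\nabla f(x_k)-\nabla f(x^\star)-\lambda e$ and $\ell>\lambda$,
$$
\langle\nabla V(x_k),v\rangle\le(\ell-\lambda)\big(\langle e,v\rangle-\tfrac12S\big)+\ell E(\sigma_k)
\le\tfrac{\ell-\lambda}2\big(\|e\|^2-\|v-e\|^2\big)+\ell E(\sigma_k).
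$$
Strong convexity gives $\langle\nabla V(x_k),e\rangle\ge V(x_k)+\frac{\mu-\lambda}2\|e\|^2$. It also gives $\frac{\ell-\mu}2\|e\|^2\le(1-a)V(x_k)$. Hence
$$
\langle\nabla V(x_k),v-e\rangle\le-aV(x_k)-\tfrac{\ell-\lambda}2\|v-e\|^2+\ell E(\sigma_k).
$$
Finally, $x_{k+1}=x_k+\epsilon(v-e)$, so smoothness yields
$$
V(x_{k+1})\le(1-a\epsilon)V(x_k)-\tfrac\epsilon2\big[\ell-\lambda-\epsilon(L-\lambda)\big]\|v-e\|^2+\epsilon\ell E(\sigma_k).
$$
The bracket is nonnegative by (5). ∎

### B.2 Proof of Theorem 2

Lemma 2 and $E(\sigma_k)\to0$ give $V(x_k)\to0$, and so $x_k\to x^\star$. Iterating the lemma and using $a\le1$,
$$
V(x_k)\le(1-a\epsilon)^k\Big[V(x_0)+\frac\epsilon\eta\sum_{j\ge0}(1-\epsilon)^{-j-1}E(\sigma_j)\Big].
$$
Under the mass condition, the choice $r=R(1-\epsilon)^{2j}$ gives
$$
E(\sigma_j)\le(1-\epsilon)^{2j}\Big[\tfrac32R^2+\sigma_0^2\log\tfrac1{m_\star}+2dj\sigma_0^2\log\tfrac1{1-\epsilon}\Big].
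$$
The stated rate follows from
$$
\epsilon\sum_j(1-\epsilon)^j=1,\qquad \epsilon\sum_jj(1-\epsilon)^j=\frac{1-\epsilon}\epsilon,\qquad \log\frac1{1-\epsilon}\le\frac\epsilon{1-\epsilon}.
$$

With perturbed denoiser values the iterates are still bounded, so Lemma 2 applies to the exact step from each iterate after enlarging $R$. Since $\|\nabla V\|^2\le2(L-\lambda)V$, the function $\sqrt V$ is $\sqrt{(L-\lambda)/2}$-Lipschitz. Thus
$$
\sqrt{V(x_{k+1})}\le(1-a\epsilon/2)\sqrt{V(x_k)}+\sqrt{\epsilon E(\sigma_k)/\eta}+\epsilon\zeta\sqrt{(L-\lambda)/2}.
$$
Take the limit superior and use $V(x)\ge\frac{\mu-\lambda}2\|x-x^\star\|^2$. ∎

### B.3 Sharpness of the guidance interval

Let $P$ be uniform on $\{0,1\}$ and $f(x)=\frac\mu2x^2-\frac\lambda2x$. Assumption 2 holds with $x^\star=0$. As $\sigma\to0$, $\widehat\pi_\sigma(z)\to1$ uniformly on closed subintervals of $(1/2,\infty)$.

If $\eta^{-1}>2\mu-\lambda$, then $1-\eta f'(1)>1/2$. A short interval $[1-r,1]$ is then invariant under (1) when $\sigma_0$ is small. If $\eta^{-1}<\lambda$, then $-\eta f'(0)>1/2$. In that case $x_k\to0$ would force the denoised points to tend to $1$, contradicting (1).

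### B.4 Proof of Theorem 3

Write $x=(u,w)\in\mathbb R^{3N+3}\times\mathbb R^{3N+3}$ and let $f(x)=\frac12(\mu\|u\|^2+L\|w\|^2)$. Put
$$
\rho=\frac{Q-1}{Q+1},\qquad s=\sqrt{1-\rho^2}=\frac{2\sqrt Q}{Q+1},\qquad A=\nabla^2f-\lambda I .
$$

*The support.* For orthonormal $e_0,\dots,e_N\in\mathbb R^{3N+3}$, define
$$
v_i=\frac{(\sqrt Q\,e_i,\ e_i)}{\sqrt{Q+1}},\qquad v_i'=\frac{(e_i,\ \sqrt Q\,e_i)}{\sqrt{Q+1}} .
$$
Then $\langle v_i,v_i'\rangle=s$ and $Av_i=bv_i'$, where $b=(\mu-\lambda)\sqrt Q$. The support consists of the unit vectors
$$
q_i=\sum_{l<i}s\rho^lv_l+\rho^iv_i'\quad(0\le i<N),\qquad q_N=x^\star=\sum_{l<N}s\rho^lv_l+\rho^Nv_N .
$$
The terms of $x^\star$ with index at least $i$ have total squared norm $\rho^{2i}$. Because $q_i$ and $x^\star$ are unit vectors, for $i<N$ we get
$$
\langle\nabla f(x^\star),q_i-x^\star\rangle+\tfrac\lambda2\|q_i-x^\star\|^2=\langle Ax^\star,q_i-x^\star\rangle=bs\rho^{2i}-bs\rho^{2i}=0 .
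$$
So Assumption 2 holds. Give $q_i$ mass proportional to $\omega^i$, where $\omega=\min\{1/2,\zeta/4\}$.

*The answers.* Let $z_0,\dots,z_{N-1}$ be the query points and $z_N=\widehat x$ the output. When $z_i$ is announced, choose $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to both blocks of each of $z_0,\dots,z_i$. These are at most $3N+2$ constraints. Answer call $i$ using the law conditioned on $\{q_0,\dots,q_i\}$, which is already determined.

In the final instance, $q_i,\dots,q_N$ are equidistant from $z_i$. The answer is therefore a true nearest point when $\sigma=0$. When $\sigma>0$, the omitted points have posterior mass at most $2\omega$, so the error is at most $4\omega\le\zeta$. Finally,
$$
\|\widehat x-x^\star\|\ge|\langle\widehat x-x^\star,v_N\rangle|=\rho^N. \qquad∎
$$

## Appendix C. Upper Bounds for Larger Loads

Throughout this appendix, $\mu=\tau=1$.

### C.1 Proof of Lemma 3

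Let $r_j=\|c_j-x^\star\|$. By (4), $r_0^2\le\gamma^2=2-2\xi$. We have the identity
$$
r_{j+1}^2=(1+\xi)r_j^2-\xi\|p_j-x^\star\|^2+\xi(1+\xi)\|c_j-p_j\|^2 .
$$
Since $p_j$ is a nearest point, $\|c_j-p_j\|\le r_j$. If $p_j$ is not an anchor and $r_j^2\le2-2\xi$, then
$$
r_{j+1}^2\le(1+\xi)^2r_j^2-4\xi\le r_j^2+\xi\big[(2+\xi)(2-2\xi)-4\big]\le r_j^2-2\xi^2 .
$$
If none of the first $J$ points were an anchor, we would get $r_J^2\le\gamma^2-2<0$. ∎

### C.2 Proof of Lemma 4

*Estimating the tangent space.* Let $\|v\|<1$ and $q=\widehat\pi_0(p+v)$. Then $\|q-p\|\le2\|v\|$, and $p+v-q$ is a normal vector at $q$ of length at most $\|v\|$. By (2) and (3),
$$
\|(I-\Pi_p)(q-p)\|\le2\|v\|^2,\qquad \|\Pi_p(p+v-q)\|\le2\|v\|^2 .
$$
Hence $\|q-p-\Pi_pv\|\le4\|v\|^2$.

Call the oracle at $p+tg_i$, for independent uniform unit vectors $g_1,\dots,g_d$. This determines each $\Pi_pg_i$ to within $4t$. The least singular value of the matrix with columns $\Pi_pg_i$ is almost surely positive, and its law depends only on $n$ and $d$. We can therefore choose $t$, in terms of $n$, $d$ and the allowed failure probability, so that outside an event of that probability the estimates span a $d$-dimensional space $\widehat T$ whose projector is within $1/20$ of $\Pi_p$.

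*Covering.* Take an $(s/4)$-net of the ball of radius $1/2$ in $\widehat T$, with at most $(5/s)^d$ points. List $\widehat\pi_0(p+v)$ for each $v$ in the net.

Let $x\in\mathcal M$ with $\|x-p\|\le1/5$. By (3), the projector onto $\widehat T$ is within $1/4$ of $\Pi_x$. So $\|\Pi_xv\|\ge\frac34\|v\|$ on $\widehat T$, and $\Pi_x$ maps $\widehat T$ onto $T_x\mathcal M$. Choose $v\in\widehat T$ with $\Pi_xv=\Pi_x(x-p)$. Then $\|v\|\le4/15$, and $p+v-x$ is a normal vector at $x$ of length less than $1/2$.

Some query $z$ lies within $s/4$ of $p+v$. Its answer $q$ satisfies $\|z-q\|\le\|z-x\|$. Together with (2), this gives
$$
\|q-x\|^2\le2\langle z-x,q-x\rangle\le\tfrac s2\|q-x\|+\tfrac12\|q-x\|^2 .
$$
Thus $\|q-x\|\le s$. ∎

### C.3 Proof of Theorem 4

First form a list of $J_0$ points that contains an anchor. If $\gamma<\sqrt2$, use Lemma 3. For general $\gamma$, project a $\frac12$-net of the closed ball of radius $\gamma$ about $x^\circ$, which needs at most $(1+4\gamma)^n$ points. By (4), one of these projections is within $1$ of $x^\star$.

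An anchor is joined to $x^\star$ by a path of length at most $\pi$. Divide this path into $32$ pieces of length at most $1/10$. In each of $32$ rounds, replace every listed point by its list from Lemma 4 with $s=1/10$. By induction, after round $i$ some listed point is within $1/10$ of the $i$-th division point.

Run one more round with $s_\star=\sqrt{2\delta/(\gamma+\kappa)}\le1$. Some listed $q$ now has $\|q-x^\star\|\le s_\star$. Since $\nabla f(x^\star)$ is normal, (2) and smoothness give
$$
f(q)-f(x^\star)\le\tfrac{\gamma+\kappa}2\|q-x^\star\|^2\le\delta .
$$
Output the listed point with the least objective value. The total number of calls is at most $67J_0\,50^{32d}(5/s_\star)^d$. Choose the failure probabilities in Lemma 4 to sum to at most $1/3$. ∎

## Appendix D. Lower Bounds

### D.1 Two reductions

**Lemma 5 (Concealment).** *Fix $f$, $\tau$ and $\delta$, and let $\Theta$ be a finite set. Let $\mathcal M_0$ and $\mathcal M_\theta$, $\theta\in\Theta$, be smooth $d$-manifolds. Let $H_\theta$ be pairwise disjoint compact sets with $\mathcal M_\theta\setminus H_\theta=\mathcal M_0\setminus H_\theta$. Suppose that $W:=\mathcal M_0\setminus\bigcup_\theta H_\theta$ is nonempty, and that:*

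*(a) there is $r>0$ such that, for each $z$, all but at most $k$ indices $\theta$ satisfy*
$$
\operatorname{dist}(z,H_\theta)\ge\operatorname{dist}(z,W)+r; \tag{7}
$$

*(b) no point is a $\delta$-solution on two different $\mathcal M_\theta$.*

*Then, for every $\zeta>0$, the $\mathcal M_\theta$ carry smooth positive densities such that any algorithm that succeeds with probability $2/3$ on each needs at least $(2|\Theta|/3-1)/k$ calls.*

*Proof.* Take a smooth $g\ge0$ on $\mathbb R^n$ that vanishes exactly on $\bigcup_\theta H_\theta$. Give each manifold the density proportional to $g+\omega$, where $\omega>0$. Before normalization, the measures on $\mathcal M_0$ and $\mathcal M_\theta$ agree outside $H_\theta$. Each gives $H_\theta$ mass at most $C_1\omega$, with $C_1$ independent of $\omega$. The function
$$
p\mapsto\int_{W\cap B(p,r)}g\,d\mathrm{vol}
$$
is positive and lower semicontinuous on the compact set $\overline W$. It is therefore at least some $m_0>0$.

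Suppose that (7) holds, and let $p\in\overline W$ be nearest to $z$. Every point of $B(p,r)$ is at least as close to $z$ as every point of $H_\theta$. Under either law and at every $\sigma>0$, the posterior mass of $H_\theta$ is thus at most $C_1\omega/m_0$. The two posteriors agree when conditioned on the complement of $H_\theta$. The supports are bounded, so for small $\omega$ the posterior means differ by at most $\zeta$, uniformly in such $z$ and in $\sigma$ and $\theta$. By (7), the two manifolds also have the same nearest points to $z$.

Fix an exact oracle for $\mathcal M_0$. We have shown that an admissible oracle for $\mathcal M_\theta$ may copy it whenever (7) holds. Fix the random bits of an algorithm with $N$ calls, and run it on $\mathcal M_0$. For all but $kN$ indices, the run on $\mathcal M_\theta$ is identical. By (b), the common output solves at most one of those instances. Averaging over $\theta$ and the random bits gives $2/3\le(kN+1)/|\Theta|$. ∎

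**Products.** Given an instance, multiply its manifold by a known sphere of radius $\tau$ with the uniform law, or by a single known point, in new coordinates $y$. Add $\frac\mu2\|y-y_0\|^2$ to the objective, where $y_0$ lies on the new factor.

By (2), the product has reach at least $\tau$, and the load bound is unchanged. Posteriors and nearest points factorize, so one call to the original oracle simulates a call to the product. A $\delta$-solution of the product projects to a $\delta$-solution of the original instance. Lower bounds therefore pass to these products.

Below, $\chi$ denotes a smooth radial function with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. Its gradient and Hessian are bounded in norm by an absolute constant $C_0\ge1$.

### D.2 Proof of Theorem 5

By the product reduction we may take $n=d+1$. Write $x=(u,w)\in\mathbb R^d\times\mathbb R$ and let
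$$
f(x)=\tfrac12(\|u\|^2+\kappa w^2).
$$
Choose $\beta\in(0,1/10]$ so small that
$$
b:=1-\beta,\qquad \tau:=\frac{(1-2\beta)^2}{1+3\beta}
$$
satisfy $\kappa b^2\ge1$ and $\gamma\tau\ge1$. For $s\le1/100$, put $\rho=\beta s^2/50$ and $h=\beta\rho^2/C_0$. Choose $s$ so that $\delta=h/4$. Then $s$ is a constant multiple of $\delta^{1/4}$.

Let $\Theta$ be a $2s$-separated subset of the equator $\{\|u\|=1,\ w=0\}$ with $|\Theta|\ge(2s)^{-(d-1)}$. One obtains such a set by lifting a maximal $2s$-separated subset of the unit ball in $\mathbb R^{d-1}$ to a hemisphere. With $D=\operatorname{diag}(I_d,b)$, define
$$
\Phi_\theta(y)=Dy-h\,\chi\big((y-\theta)/\rho\big)\,\theta,\qquad \mathcal M_0=D\,\mathbb S^d,\qquad \mathcal M_\theta=\Phi_\theta(\mathbb S^d).
$$
Let $H_\theta$ be the closed ball of radius $2\rho$ about $\theta$. These balls are disjoint, and $\mathcal M_\theta$ agrees with $\mathcal M_0$ outside $H_\theta$.

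*Reach.* The Jacobian of $\Phi_\theta$ is within $2\beta$ of the identity and is $\beta$-Lipschitz. In particular, $\Phi_\theta$ is a diffeomorphism. For $y,y'\in\mathbb S^d$, the normal part of $y'-y$ at $y$ has length $\|y'-y\|^2/2$. The distance from $\Phi_\theta(y')-\Phi_\theta(y)$ to the tangent space at $\Phi_\theta(y)$ is therefore at most
$$
\tfrac{1+3\beta}2\|y'-y\|^2\le\frac{\|\Phi_\theta(y')-\Phi_\theta(y)\|^2}{2\tau}.
$$
By (2), the reach is at least $\tau$.

*Load and condition (b).* We have $f(Dy)\ge\frac12\|y\|^2$ for all $y$, and $D\theta=\theta$. Thus $f\ge\frac12(1-h)^2$ on $\mathcal M_\theta$, with equality at $x^\star=(1-h)\theta$. Here $\|\nabla f(x^\star)\|\le1\le\gamma\tau$. On $\mathcal M_\theta\setminus H_\theta$ we have $f\ge\frac12>f(x^\star)+\delta$. Every $\delta$-solution is therefore within $3\rho<s$ of $\theta$, which proves (b).

*Condition (a).* Fix $z=(z_u,z_w)$ and put $U=\|z_u\|$. By separation, all but at most one $\theta$ satisfy $\langle z_u,\theta\rangle\le(1-s^2/2)U$. For such $\theta$,
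$$
\|z-\theta\|^2\ge\|z\|^2+1-2U+s^2U .
$$
Compare $\theta$ with the nearer pole $(0,\pm b)$ and with a nearest point of the equator. Their squared distances to $z$ are smaller by at least
$$
g_1=\beta+|z_w|-2U\qquad\text{and}\qquad g_2=s^2U,
$$
respectively. Now
$$
\max\{g_1,g_2\}\ge\tfrac{s^2}4g_1+\big(1-\tfrac{s^2}4\big)g_2\ge\tfrac{\beta s^2}4(1+\|z\|).
$$
Dividing by $\|z-\theta\|+\operatorname{dist}(z,\mathcal M_0)\le2(1+\|z\|)$ gives
$$
\|z-\theta\|-\operatorname{dist}(z,\mathcal M_0)\ge\beta s^2/8=\tfrac{25}4\rho .
$$
Since $\mathcal M_0$ is connected, each of the disjoint balls $H_{\theta'}$ meets $\overline W$. Hence $\operatorname{dist}(z,W)\le\operatorname{dist}(z,\mathcal M_0)+4\rho$. Also $\operatorname{dist}(z,H_\theta)\ge\|z-\theta\|-2\rho$. So (7) holds with $r=\rho/4$ and $k=1$.

Lemma 5 gives $\mathsf N\ge\frac23(2s)^{-(d-1)}-1\ge(c/\delta)^{(d-1)/4}$. ∎

### D.3 Proof of Theorem 6

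We construct curves in $\mathbb R^{m+2}$ that need $e^{cm}$ calls for large $m$. This covers $d=1$. For $d\ge2$, take $m=n-d-2$ and multiply by a $(d-1)$-sphere.

Write $x=(u,w,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and let
$$
f(x)=\tfrac12(\|u\|^2+\kappa w^2+t^2).
$$
Because $\gamma>\sqrt2$, we can choose $b\in[0.9,1)$ and $\tau$ with
$$
\kappa b^2>1,\qquad 1/\gamma\le\tau<\tau':=\tfrac12\sqrt{1+b^2}.
$$
Put $\alpha=(1-b^2)/48$.

*The cross-section.* Let $\Theta\subset\mathbb S^{m-1}$ be a maximal set with pairwise inner products at most $\alpha^2/2$. A cap $\{\langle\cdot,\theta\rangle\ge c\}$ has normalized measure at most $e^{-mc^2/2}$ [19, Lemma 2.2]. Maximality therefore gives $|\Theta|\ge e^{m\alpha^4/8}$.

Suppose that $j$ elements of $\Theta$ satisfy $\langle u,\theta\rangle>\alpha\|u\|$ for the same $u$. The squared norm of their sum then lies between $j^2\alpha^2$ and $j+j^2\alpha^2/2$. Hence
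$$
j\le2/\alpha^2. \tag{8}
$$

Let $\mathcal S$ be a maximal $2$-separated subset of the sphere of radius $5$ in $\mathbb R^m$. Regard $\mathbb R^m$ as the plane $w=0$, and set
$$
F=\{(0,b),(0,-b)\}\cup3\Theta\cup\mathcal S\subset\mathbb R^{m+1}.
$$
Add the point $(0,10)$ if necessary to make $|F|$ even. All pairwise distances in $F$ are at least $2\tau'$. This remains true if one point $3\theta$ is replaced by $\varrho\theta$ with $1\le\varrho\le3$.

*The curves.* Join the ends of the segments $F\times[-1,1]$ by disjoint arcs in $\{|t|\ge1\}$ to form one smooth simple closed curve. This is possible because $|F|$ is even and the ambient dimension is at least three. Dilate the curve by a factor $\Lambda\ge4$ large enough that its reach is at least $1$.

Cut the dilated curve at $t=0$ and translate the two halves apart in the $t$ direction. Between them insert the strands
$$
t\mapsto(\varphi(t)q,\ t),\qquad q\in F .
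$$
Here $\varphi\ge1$ is smooth, equals $1$ for $|t|\le T+2$, and equals $\Lambda$ near both ends. Call the resulting curve $\mathcal M_0$.

To obtain $\mathcal M_\theta$, replace the strand through $3\theta$, for $|t|\le T$, by
$$
t\mapsto\big((3-2\chi(t/T))\,\theta,\ 0,\ t\big).
$$
The change is confined to
$$
H_\theta=\{(\varrho\theta,0,t):1\le\varrho\le3,\ |t|\le T\}.
$$
These sets are at mutual distance at least $1$.

*Reach.* Fix $\iota\in(0,1]$ with $\tau'\ge\tau\sqrt{1+\iota^2}$. Take $T$ large and let $\varphi$ vary slowly, so that every strand is a graph over $t$ whose first two derivatives have norm at most $\iota$.

Inequality (2) is automatic for pairs at distance at least $2\tau$. A closer pair lies either in one translated half, where (2) already holds, or on the strands extended by their vertical continuations of length $\Lambda$. Two points on different strands, with height difference $\Delta$, have squared distance at least
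$$
(2\tau'-\iota\Delta)_+^2+\Delta^2\ge\frac{4\tau'^2}{1+\iota^2}\ge4\tau^2 .
$$
On a single strand, the deviation from the tangent line is at most $\iota\Delta^2/2$, which gives (2). So every $\mathcal M_\theta$ has reach at least $\tau$.

*Load and condition (b).* On $H_\theta$ we have $f\ge\frac12$, with equality at $x^\star=(\theta,0,0)\in\mathcal M_\theta$. On the rest of $\mathcal M_\theta$ we have $f\ge\min\{\kappa b^2/2,\,2\}>\frac12$. Thus $x^\star$ is the minimizer, and $\|\nabla f(x^\star)\|=1\le\gamma\tau$. For $\delta\le\delta_0(\kappa,\gamma)$, every $\delta$-solution is within $1/4$ of $H_\theta$. This proves (b).

*Condition (a).* Fix $z=(z_u,z_w,z_t)$ and put $U=\|z_u\|$. By (8), all but $2/\alpha^2$ indices satisfy $\langle z_u,\theta\rangle\le\alpha U$. For these,
$$
\operatorname{dist}(z,H_\theta)^2\ge U^2+z_w^2+1-6\alpha U+(|z_t|-T)_+^2 .
$$
The set $W$ contains the vertical segments $|t|\le T+2$ through $(0,\pm b)$ and through $\mathcal S$. By maximality, some $q\in\mathcal S$ has $\langle z_u,q\rangle\ge4.6\,U$. In the $(u,w)$ coordinates, the nearer of $(0,\pm b)$ and the point $q$ reduce the squared distance by at least
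$$
g_1=48\alpha+|z_w|-6\alpha U\qquad\text{and}\qquad g_2=8U-24,
$$
respectively. Therefore
$$
(1+\alpha)\max\{g_1,g_2\}\ge g_1+\alpha g_2=24\alpha+|z_w|+2\alpha U .
$$
The height coordinate contributes a further reduction of at least $(|z_t|-T-2)_+$. Hence, for some $c_0>0$ independent of $z$ and $\theta$,
$$
\operatorname{dist}(z,H_\theta)^2-\operatorname{dist}(z,W)^2\ge c_0(1+\|z\|).
$$
Both sets are bounded, so the sum of the two distances is at most a constant multiple of $1+\|z\|$. Thus (7) holds for some $r>0$, with $k=2/\alpha^2$.

Lemma 5 now gives
$$
\mathsf N\ge\tfrac{\alpha^2}2\big(\tfrac23e^{m\alpha^4/8}-1\big).
$$
Since $\alpha$ depends only on $\kappa$ and $\gamma$, the theorem follows. ∎

### D.4 Proof of Theorem 1

For part 1, run DCG from $x^\circ$ at zero noise, with $\eta=1/\mu$ and $\epsilon=1/Q$, where $Q=(\kappa-\gamma)/(1-\gamma)$. By (4) and (6), $\lceil Q\log(Q/\delta^2)\rceil$ calls suffice.

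Part 2 follows from Theorems 4 and 5, since $d-1\ge d/2$.

The upper bound in part 3 is Theorem 4. For the lower bound, Theorems 5 and 6 give constants with
$$
\log\mathsf N\ge c_1d\log(1/\delta)\qquad\text{and}\qquad\log\mathsf N\ge c_2(n-d)-C_2 .
$$
Take $\delta_0$ so small that $c_1\log(1/\delta_0)\ge2(c_2+C_2)$. Adding the two inequalities then gives
$$
2\log\mathsf N\ge c_2n+\tfrac{c_1}2d\log(1/\delta). \qquad∎
$$
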